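# Regularization of Hierarchical Oligopolies with Joint Constraints: Uniqueness on Bisubmodular Sets and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the oligopoly of Allevi, Gnudi and Konnov, in which the price of a product depends on the total supply of this and all preceding products, and admit constraints linking different products. For convex costs and differentiable concave nonincreasing prices, we show that every regularized problem has exactly one solution if the feasible set is a bisubmodular polytope. The problem need not be monotone or partitionable. For every other nonempty compact convex set of outputs, we construct markets on its Cartesian powers whose regularized problems have exponentially many solutions. For strictly decreasing affine prices and bisubmodular polytopes, we also bound the regularization error. The worst-case constant for $n$ firms lies between $2^{n-2}$ and $2^{n+2}$.

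**Key words:** Multi-valued variational inequalities, regularization method, oligopolistic equilibrium, joint constraints, bisubmodular polyhedra, error bounds.

## 1 Introduction

Suppose that the output vector $x$ of $n$ firms must lie in a closed convex set $X\subseteq R^n_+$, and let $G(x)$ be the set of their marginal loss vectors, defined in (3) below. The equilibrium problem is then the multi-valued variational inequality (MVI): Find $x^*\in X$ such that

$$\exists g^*\in G(x^*),\quad \langle g^*,x-x^*\rangle\ge 0\quad\forall x\in X. \tag{1}$$

The Tikhonov-Browder method approximates it, for $\varepsilon>0$, by the problem: Find $x^\varepsilon\in X$ such that

$$\exists g^\varepsilon\in G(x^\varepsilon),\quad \langle g^\varepsilon+\varepsilon x^\varepsilon,x-x^\varepsilon\rangle\ge 0\quad\forall x\in X. \tag{2}$$

A basic purpose of the perturbation is to make the solution unique. This is achieved if $G$ is monotone, or if $X$ is a Cartesian product and $G$ has the $P_0$ property with respect to its factors; see [1, 2]. Allevi, Gnudi and Konnov [3] treated the multi-valued case and applied it to a hierarchical market, where the $k$-th price depends on the total supply of products $1,\dots,k$. They assume that no constraint links different products, that the supply of the first product has no cap, and that all the other prices are affine. A single cap on the whole market already falls outside this theory. The set $X$ then has only the trivial partition, for which the $P_0$ property means monotonicity.

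Uniqueness for one product without joint constraints is classical; see e.g. [4]. With joint constraints, the solutions of (1) are normalized equilibria in the sense of Rosen [5], whose uniqueness condition here amounts to strict monotonicity. Hobbs and Pang [6] studied the loss of uniqueness under piecewise linear demand and joint constraints. The closest results in spirit are those of Harks and Timmermans [7]. They proved uniqueness in congestion games over a class of polymatroids and built counterexamples from non-matroid set systems; see also [8]. In those games each player has a separate strategy set, so the feasible set is again a product.

In this paper, we determine how far the uniqueness result for the market of [3] extends. The answer is given by the bisubmodular polyhedra [9]–[11]. On these sets, (2) has at most one solution for all convex costs and concave nonincreasing prices, provided that the prices of jointly constrained products are differentiable (Theorem 1). Every other compact convex set fails after taking a Cartesian power, even with affine prices (Theorem 2). The chain of products can be replaced by a forest, but by no other partial order (Theorem 3). Finally, for strictly decreasing affine prices on bisubmodular polytopes, we estimate $\|x^\varepsilon-x^*\|_1$ and show that the exponential constant in the estimate is sharp within a factor of 16 (Theorem 4).

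## 2 Preliminary Results

Let the firms be divided into nonempty groups $I_1,\dots,I_m$, where $I_k$ consists of the $n_k$ sellers of product $k$. The products carry a partial order $\preceq$ and are numbered so that $l\preceq k$ implies $l\le k$. In [3] the order is linear. Set

$$\tau_k(x)=\sum_{i\in I_k}x_i,\qquad \sigma_k(x)=\sum_{l\preceq k}\tau_l(x).$$

The profit of firm $i\in I_k$ is $x_ip_k(\sigma_k(x))-f_i(x_i)$. The following assumption is in force throughout.

(A1) *The set $X\subseteq R^n_+$ is nonempty, convex and closed, the costs $f_i:R\to R$ are convex, and the prices $p_k:R\to R$ are concave and nonincreasing.*

The set $G(x)$ consists of all the vectors $g$ of the form

$$g_i=q_i-p_k(\sigma_k(x))+b_kx_i\quad (i\in I_k),\qquad q_i\in\partial f_i(x_i),\quad b_k\in\partial(-p_k)(\sigma_k(x)). \tag{3}$$

Thus, at a kink of $p_k$, all the sellers of product $k$ use the same slope $b_k\ge0$.

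A vector $w$ is *normal* to $X$ at $x$ if $x$ maximizes $\langle w,\cdot\rangle$ over $X$. A point $x$ solves (2) if and only if $-(g+\varepsilon x)$ is normal to $X$ at $x$ for some $g\in G(x)$. The mapping $G$ is upper semicontinuous with nonempty convex compact values, so the following known result applies; see [3, Proposition 1 and Theorem 2].

**Proposition 1.** *If $X$ is bounded, then MVIs (1) and (2) are solvable, and every limit point of solutions of (2) as $\varepsilon\to0$ solves (1).*

Let $e_1,\dots,e_n$ be the unit vectors and let $e$ be their sum. The vectors $\pm e_i$ and $\pm e_i\pm e_j$, $i\ne j$, will be called *roots*.

**Definition 1.** (a) A polyhedron having a vertex is *bisubmodular* if each of its edges, bounded or not, is parallel to a root.

(b) The order $\preceq$ is a *forest* if the set $\{k\mid l\preceq k\}$ is linearly ordered for each $l$.

(c) Firm $i$ is *free* if $X$ is the Cartesian product of an interval for $x_i$ and a set for the remaining variables.

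For polytopes, (a) is equivalent to the usual definition through bisubmodular functions [11], but we use only the edge property. The class is closed under Cartesian products and contains the polymatroids.

It also contains every subset of $R^n_+$ given by lower and upper bounds on the total outputs of groups of firms, any two of which are nested or disjoint. Indeed, the bounds that are active along an edge fix the sums over certain disjoint sets, so the edge is parallel to some $e_i$ or $e_i-e_j$. In particular, the feasible sets of [3] are bisubmodular.

We shall use three further assumptions.

(A2) *$X$ is a bisubmodular polyhedron.*

(A3) *The order $\preceq$ is a forest.*

(A4) *For each $k$, either $p_k$ is differentiable or all the firms in $I_k$ are free.*

We shall compare two solutions by testing their difference against a vector of signs, with $\operatorname{sign}0=0$. This device is borrowed from the $L^1$ theory of elliptic equations; see e.g. [12]. It requires two elementary inequalities.

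**Lemma 1.** *Let (A2) hold, and let $w$ and $w'$ be normal to $X$ at $x$ and $x'$, respectively. Then*

$$\sum_{i=1}^n\operatorname{sign}(w'_i-w_i)\,(x'_i-x_i)\ge0 .$$

**Proof.** Set $v=w'-w$ and $\xi_i=\operatorname{sign}v_i$. Since the sign function is odd and nondecreasing, $\langle v,r\rangle\le0$ implies $\langle\xi,r\rangle\le0$ for every root $r$. A vertex of a face is optimal on that face if and only if none of the face's edges at this vertex improves the objective. Hence a vertex which maximizes $\langle v,\cdot\rangle$ on a face of $X$ also maximizes $\langle\xi,\cdot\rangle$ on it. The same holds for minima.

For $t\in[0,1]$, the function $\langle w+tv,\cdot\rangle$ is bounded above on $X$. Its maximizers form a face $F(t)$, which contains a vertex. As there are finitely many vertices, we can find numbers $0=t_0<\dots<t_J=1$ and vertices $z^1,\dots,z^J$ such that $z^j\in F(t)$ for $t\in[t_{j-1},t_j]$. Put $z^0=x$.

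The function $\langle w+t_{j-1}v,\cdot\rangle$ is constant on $F(t_{j-1})$, and $z^j\in F(t_j)$. Hence $z^j$ maximizes $\langle v,\cdot\rangle$ on $F(t_{j-1})$, and this face contains $z^{j-1}$. Similarly, $z^J$ minimizes $\langle v,\cdot\rangle$ on $F(1)$, which contains $x'$. Therefore

$$\langle\xi,x\rangle\le\langle\xi,z^1\rangle\le\dots\le\langle\xi,z^J\rangle\le\langle\xi,x'\rangle .\qquad\square$$

**Lemma 2.** *Let (A3) hold, let $d\in R^n$ and $\delta_k=\sigma_k(d)$, and let numbers $s_k\in[-1,1]$ satisfy $s_k\delta_k=|\delta_k|$. Then*

$$\sum_{l=1}^k s_l\tau_l(d)\ge|\delta_k|,\qquad k=1,\dots,m.$$

**Proof.** Let $C_l$ be the set of immediate predecessors of $l$. By (A3), for each $j\prec l$ there is exactly one $j'\in C_l$ with $j\preceq j'$. Hence $\tau_l(d)=\delta_l-\sum_{j\in C_l}\delta_j$, and

$$s_l\tau_l(d)\ge|\delta_l|-\sum_{j\in C_l}|\delta_j| .$$

Again by (A3), $C_1,\dots,C_k$ are disjoint subsets of $\{1,\dots,k-1\}$. Summation gives the result. □

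## 3 Uniqueness and Convergence Properties

**Theorem 1.** *Suppose that (A1)–(A4) hold. Then:*

*(i) for each $\varepsilon>0$, MVI (2) has at most one solution, and exactly one if $X$ is bounded;*

*(ii) if $X$ is bounded and all the slopes $b_k$ in (3) are positive for $x\in X$, then MVI (1) has a unique solution $x^*$, and $x^\varepsilon\to x^*$ as $\varepsilon\to0$.*

**Proof.** By Proposition 1, it suffices to prove uniqueness in (2) whenever $\varepsilon\ge 0$ and all the numbers $b_k+\varepsilon$ are positive. Suppose that $x\ne x'$ are solutions, with elements $g,g'$ and slopes $b_k,b'_k$. Set

$$d=x'-x,\quad h=g'-g+\varepsilon d,\quad \delta_k=\sigma_k(d),\quad s_k=\operatorname{sign}(\delta_k+b'_k-b_k).$$

Concavity of $p_k$ gives $\delta_k(b'_k-b_k)\ge0$. Thus both factors are nonnegative if $s_k\ge0$, and both are nonpositive if $s_k\le0$. In particular, $s_k\delta_k=|\delta_k|$.

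For $i\in I_k$, we have

$$d_i\ne0,\quad s_kd_i\ge0\quad\Longrightarrow\quad h_id_i>0. \tag{4}$$

Indeed, if $d_i>0$ and $s_k\ge0$, then the marginal cost does not fall, the price does not rise, and $b'_k\ge b_k$. Hence

$$h_i\ge b'_kx'_i-b_kx_i+\varepsilon d_i\ge(b_k+\varepsilon)d_i>0 .$$

The case $d_i<0$ follows by interchanging $x$ and $x'$.

Put $\xi_i=0$ for free firms and $\xi_i=\operatorname{sign}h_i$ for the others. The normals $-(g+\varepsilon x)$ and $-(g'+\varepsilon x')$ remain normals when their free components are replaced by zeros. Lemma 1 therefore gives $\langle\xi,d\rangle\le0$.

Next, for $i\in I_k$ with $d_i\ne0$, we claim that

$$\xi_id_i\ge s_kd_i,\quad\text{strictly if $i$ is free or $s_k=0$.} \tag{5}$$

Case 1: $i$ is free. The two variational inequalities give $h_id_i\le0$. By (4), $s_kd_i<0=\xi_id_i$.

Case 2: $i$ is not free. If $s_kd_i<0$, then $s_kd_i=-|d_i|\le\xi_id_i$. Otherwise, (4) gives $\xi_id_i=|d_i|$, and (5) follows.

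Let $k$ be the largest index such that $d_i\ne0$ for some $i\in I_k$. By (5) and Lemma 2,

$$0\ge\langle\xi,d\rangle\ge\sum_{l=1}^ks_l\tau_l(d)\ge|\delta_k| .$$

So $\delta_k=0$, and none of the inequalities (5) is strict. It follows that firm $i$ is not free and $s_k\ne0$. By (A4), $p_k$ is differentiable. Then $\delta_k=0$ gives $b'_k=b_k$ and $s_k=0$, a contradiction. □

Theorem 1 contains the uniqueness assertion for the market of [3], with $G$ understood as in (3). It also covers problems which are neither monotone nor partitionable. For instance, take two linearly ordered products with one seller each, affine prices with slopes $-b_1,-b_2$, and the set $\{x\ge0\mid x_1+x_2\le1\}$. The quadratic form of the Jacobian of the revenue part of $G$ is $2b_1d_1^2+b_2d_1d_2+2b_2d_2^2$. With linear costs, $G$ is therefore not monotone if $b_2>16b_1$.

## 4 Necessity of the Assumptions

We first extract a uniform obstruction from an arbitrary set which is not bisubmodular. The argument starts from the signed greedy procedure, which is known to characterize bisubmodular polyhedra; see [9, 10].

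**Lemma 3.** *Let $Y\subset R^\nu$ be a nonempty compact convex set which is not a bisubmodular polytope. Then there are points $y^0,y^1\in Y$, normals $w^0,w^1$ at these points, and an index $j$ such that $d=y^1-y^0$ and $v=w^1-w^0$ satisfy*

$$0<|d_j|<\sum_{i\ne j}|d_i|,\qquad v_id_i<0\quad\text{whenever } i\ne j,\ d_i\ne0. \tag{6}$$

**Proof.** Call $w$ *generic* if it is orthogonal to no root, i.e. if $|w_{i_1}|>\dots>|w_{i_\nu}|>0$ for some ordering of the indices. For such $w$, put $Y_0(w)=Y$, and let $Y_l(w)$ be the set of maximizers of $w_{i_l}y_{i_l}$ over $Y_{l-1}(w)$. The set $Y_l(w)$ depends only on $i_1,\dots,i_l$ and the signs of the corresponding components. The set $Y_\nu(w)$ is a point. Let $F(w)$ be the set of maximizers of $\langle w,\cdot\rangle$ over $Y$.

Suppose that $F(w)\subseteq Y_\nu(w)$ for all generic $w$. Then $Y$ is the convex hull of the finitely many points $Y_\nu(w)$, because the two support functions agree on a dense set. If $E$ is an edge of $Y$ with direction $r$, the vectors $w$ with $F(w)=E$ form a nonempty relatively open subset of $r^\perp$. None of them is generic. Hence $r^\perp$ is one of the finitely many hyperplanes orthogonal to roots. So $Y$ is bisubmodular, contrary to the assumption.

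Thus there is a least $j\ge1$ such that $F(w^0)\not\subseteq Y_j(w^0)$ for some generic $w^0$. The assertion is invariant under permutations and reflections of coordinates, so we may assume that $w^0_1>\dots>w^0_\nu>0$. Choose $y^0\in F(w^0)\setminus Y_j(w^0)$ and set $Z=Y_{j-1}(w^0)$. By minimality of $j$, we have $y^0\in Z$. The first $j-1$ coordinates are constant on $Z$, and $y^0$ does not maximize $y_j$ on $Z$.

Let $y^1$ maximize the function

$$\psi(y)=\langle w^0,y\rangle+ty_j-\frac12\sum_{i>j}(y_i-y^0_i)^2$$

over $Z$, where $t>0$ is so large that $\psi(y^1)>\psi(y^0)$. Since $\langle w^0,d\rangle\le0$, this forces $d_j>0$. Moreover, $d_i=0$ for $i<j$, hence

$$0<w^0_jd_j\le\sum_{i>j}w^0_i|d_i|<w^0_j\sum_{i>j}|d_i| .$$

This is the first part of (6).

The vector $u=\nabla\psi(y^1)$ is normal to $Z$ at $y^1$, and $u_i=w^0_i-d_i$ for $i>j$. Define $w^1$ by $w^1_i=u_i$ for $i\ge j$ and, if $j>1$, by any numbers

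$$w^1_1>\dots>w^1_{j-1}>\max_{i\ge j}|u_i| .$$

Then $w^1$ is also normal to $Z$ at $y^1$. For every generic $w$ near $w^1$, minimality of $j$ gives $F(w)\subseteq Y_{j-1}(w)=Z$. By continuity, $\langle w^1,\cdot\rangle$ has the same maximum over $Y$ as over $Z$. So $w^1$ is normal to $Y$ at $y^1$. Since $v_i=-d_i$ for $i>j$, the second part of (6) holds as well. □

The next lemma turns two points into two solutions.

**Lemma 4.** *Let $X$, the groups $I_k$ and the order be given. Let $w^t$ be normal to $X$ at $x^t$ for $t=0,1$, and set $d=x^1-x^0$, $v=w^1-w^0$. Suppose that there are numbers $b_k>0$ such that*

$$d_i\big(v_i+b_k(\sigma_k(d)+d_i)\big)<0\quad\text{whenever } i\in I_k,\ d_i\ne0. \tag{7}$$

*Then, for some strictly decreasing affine prices and convex piecewise linear costs, both $x^0$ and $x^1$ solve MVI (2) for all $\varepsilon\in[0,1]$.*

**Proof.** Take $p_k(\sigma)=a-\lambda b_k\sigma$ with $\lambda>0$ and arbitrary $a$. For $i\in I_k$, set

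$$c_i^t=a-\lambda\big(w_i^t+b_k(\sigma_k(x^t)+x_i^t)\big),\qquad J_i^t=[c_i^t-x_i^t,\,c_i^t].$$

If $d_i\ne0$, then by (7) the difference $c_i^1-c_i^0$ has the sign of $d_i$, and it is proportional to $\lambda$. For large $\lambda$, the intervals $J_i^0,J_i^1$ are therefore disjoint and ordered in the same way as $x_i^0,x_i^1$. Hence there is a convex piecewise linear function $f_i$ with $J_i^t\subseteq\partial f_i(x_i^t)$ for $t=0,1$. If $d_i=0$, a single kink achieves the same.

Choosing $q_i=c_i^t-\varepsilon x_i^t$ in (3) gives $-(g+\varepsilon x^t)=\lambda w^t$, as required. □

We now state the main counterpart of Theorem 1.

**Theorem 2.** *Let $Y\subset R^\nu_+$ be a nonempty compact convex set which is not a bisubmodular polytope. Then there is an integer $N$ with the following property. For each $L\ge1$, there is a market on $X=Y^{NL}$, with $5L$ linearly ordered products, strictly decreasing affine prices and convex piecewise linear costs, for which MVI (2) has at least $2^L$ solutions for every $\varepsilon\in[0,1]$.*

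**Proof.** Take $y^0,y^1$ and $j$ from Lemma 3, and set

$$\alpha=\sum_{i\ne j}|y_i^1-y_i^0|,\qquad \beta=|y_j^1-y_j^0| .$$

Then $0<\beta<\alpha$. Choose an integer $r$ with $r(\alpha-\beta)>\alpha+\beta$, so that $r\ge2$, and put $N=2r$.

First let $L=1$. Consider the points

$$x^0=(y^0,y^1,\dots,y^0,y^1),\qquad x^1=(y^1,y^0,\dots,y^1,y^0),$$

each consisting of $r$ pairs, and form their normals from those of Lemma 3 in the same way. From now on, $d$ and $v$ denote the differences of these points and of their normals.

Call a firm *special* if it is the $j$-th coordinate of its copy of $Y$, and *ordinary* otherwise. Say that it *rises* if $d_i>0$ and *falls* if $d_i<0$. In each pair, one special firm rises by $\beta$ and the other falls by $\beta$. The ordinary firms of the pair have total rise $\alpha$ and total fall $\alpha$. By (6), $v_id_i<0$ for each ordinary firm with $d_i\ne0$.

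Assign the firms to five linearly ordered products as follows.

| $k$ | $I_k$ | $\sigma_k(d)$ |
|---|---|---|
| 1 | rising ordinary firms of the first $r-1$ pairs | $(r-1)\alpha$ |
| 2 | falling special firms | $(r-1)\alpha-r\beta$ |
| 3 | falling ordinary firms | $-\alpha-r\beta$ |
| 4 | rising special firms | $-\alpha$ |
| 5 | all the remaining firms | $0$ |

We have $\sigma_2(d)>\beta$ and $\sigma_4(d)<-\beta$. Thus $d_i(\sigma_k(d)+d_i)<0$ for every special firm $i\in I_k$, and (7) holds for these firms if $b_2,b_4$ are large. For the ordinary firms, it holds if $b_1,b_3,b_5$ are small. Lemma 4 gives a market in which $x^0$ and $x^1$ are solutions.

These two solutions have the same total output $T$, since $\sigma_5(d)=0$. For general $L$, place $L$ copies of this market one after another in the linear order. In the $l$-th copy, replace $p_k(\sigma)$ by $p_k(\sigma-(l-1)T)$. If each copy is at $x^0$ or $x^1$, the shift cancels the contribution of the preceding copies. Hence all the $2^L$ combinations solve (2). □

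Consequently, among nonempty compact convex sets of outputs, the bisubmodular polytopes form the largest class which is closed under Cartesian products and ensures uniqueness in (2) for all the markets satisfying (A1), (A3) and (A4).

Note that the firms of one copy of $Y$ sell different products in this construction. Also, the passage to powers cannot be omitted. The segment joining $(0,0)$ and $(1,2)$ is not bisubmodular. However, (4) gives $\langle h,d\rangle>0$ for any two distinct points of it when $\varepsilon>0$, so they cannot both be solutions.

The assumption on the order is exact too.

**Theorem 3.** *For every partial order which is not a forest, there is a market with this order, with strictly decreasing affine prices, convex piecewise linear costs and*

$$X=\{x\ge0\mid\langle e,x\rangle\le4\},$$

*for which MVI (2) has at least two solutions for every $\varepsilon\in[0,1]$.*

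**Proof.** There are incomparable products $k,l$ and a product $j$ preceding both. Put $I_j=\{1\}$, $I_k=\{2,3\}$, $I_l=\{4,5\}$, and give each other product one seller. Take

$$x^0=e_2+e_3+e_4+e_5,\quad x^1=4e_1,\quad w^0=e,\quad w^1=0 .$$

Then $\sigma_j(d)=4$ and $\sigma_k(d)=\sigma_l(d)=2$. Condition (7) reduces to $b_j<1/8$, $b_k>1$ and $b_l>1$, so Lemma 4 applies. □

Finally, (A4) cannot be dropped. The following example, in the spirit of [6], shows that the absence of a cap on the first product in [3] is essential when its price has a kink.

**Example 1.** Take one product and two firms, with

$$X=\{x\ge0\mid x_1+x_2\le2\},\quad f_1=0,\quad f_2(x_2)=x_2,\quad p_1(\sigma)=\min\{6-\sigma,\,8-2\sigma\}.$$

Let $\varepsilon\in[0,1]$, $b\in[1,2]$ and $t=1/(2b+2\varepsilon)$. At $x=(1+t,1-t)$, the slope $b$ gives $-(g+\varepsilon x)=(7/2-b-\varepsilon)e$, which is normal to $X$. So (2) has a whole segment of solutions.

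## 5 Application to Markets with Affine Prices

We now ask how small $\varepsilon$ must be in the cases where uniqueness holds. Let $p_k(\sigma)=a_k-b_k\sigma$ with $b_k>0$, and define

$$\Gamma=\prod_{k=1}^m(1+n_k)\le2^n,\qquad \rho=\varepsilon\sum_{k=1}^m\frac{\tau_k(x^*)}{b_k}.$$

**Theorem 4.** *(i) Let (A1)–(A3) hold, let $X$ be bounded, and let the prices be affine and strictly decreasing. Then*

$$\|x^\varepsilon-x^*\|_1\le4\Gamma\rho\quad\text{for all }\varepsilon>0 .$$

*(ii) Let $m\ge2$ and $n_1=n_m=1$, the other $n_k$ being arbitrary. Then there is such a market, with linearly ordered products, zero costs and a single cap on the total supply, for which*

$$\|x^\varepsilon-x^*\|_1>\tfrac14\Gamma\rho\quad\text{for some }\varepsilon>0 .$$

**Proof.** (i) Set $d=x^\varepsilon-x^*$, $\delta_k=\sigma_k(d)$ and $h=g^\varepsilon+\varepsilon x^\varepsilon-g^*$. Choose $s_k\in\{-1,1\}$ with $s_k\delta_k=|\delta_k|$. For $i\in I_k$, put

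$$y_i=s_kd_i,\qquad u_i=\max\{0,-y_i-|\delta_k|\},\qquad \rho_i=\varepsilon x_i^*/b_k .$$

Monotonicity of $\partial f_i$ gives

$$h_id_i\ge b_kd_i(\delta_k+d_i+\rho_i)\ge b_k\big(y_i|\delta_k|+y_i^2-\rho_i|y_i|\big). \tag{8}$$

We claim that

$$\operatorname{sign}(h_i)\,d_i\ge y_i+2u_i-2\rho_i. \tag{9}$$

If $y_i>\rho_i$ or $u_i>\rho_i$, the right side of (8) is positive. Then the left side of (9) equals $|y_i|\ge y_i+2u_i$. Otherwise, $\max\{y_i,0\}+u_i\le\rho_i$, because at most one of these two terms is nonzero. Then the left side of (9) is at least

$$-|y_i|=y_i-2\max\{y_i,0\}\ge y_i+2u_i-2\rho_i .$$

Summing (9) and using Lemma 1, we obtain

$$\sum_iy_i+2\sum_iu_i\le2\rho. \tag{10}$$

Set $T_k=2\rho+\sum_{l>k}n_l|\delta_l|$ for $k=0,\dots,m$. For $i\in I_l$, we have $\max\{-y_i,0\}\le u_i+|\delta_l|$. Hence Lemma 2 and (10) give

$$|\delta_k|\le\sum_iy_i-\sum_{l>k}\sum_{i\in I_l}y_i\le T_k,\qquad k=1,\dots,m .$$

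It follows that $T_{k-1}\le(1+n_k)T_k$, and so $T_0\le2\Gamma\rho$. Using (10) again, we conclude that

$$\|d\|_1=\sum_iy_i+2\sum_i\max\{-y_i,0\}\le2\rho+2\sum_kn_k|\delta_k|\le2T_0\le4\Gamma\rho .$$

(ii) Let $I_1=\{1\}$ and $I_m=\{n\}$. Take

$$\varepsilon=\frac{2}{n\Gamma},\quad b_1=\frac\varepsilon2,\quad b_2=\dots=b_m=1,\quad X=\{x\ge0\mid\langle e,x\rangle\le2n-\tfrac12\}.$$

Put $\delta_m=0$ and $\delta_k=n\varepsilon\prod_{k<l<m}(1+n_l)$ for $k<m$, so that $\delta_1=1/2$. Define $d$ by

$$d_1=\tfrac12,\qquad d_i=-\delta_k\quad(i\in I_k,\ 1<k<m),\qquad d_n=-n\varepsilon .$$

Then $\sigma_k(d)=\delta_k$ for all $k$, and $\|d\|_1=1$.

Let $x^\varepsilon=(\frac12,1,\dots,1,n+1)$ and $x^*=x^\varepsilon-d$. Both points belong to $X$ and attain the cap. The sellers of each product have equal outputs, so we can choose the intercepts $a_k$ to make $G(x^\varepsilon)+\varepsilon x^\varepsilon=0$. Then $x^\varepsilon$ solves (2). For $i\in I_k$, we get

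$$-G_i(x^*)=b_k(\delta_k+d_i)+\varepsilon x_i^\varepsilon=\varepsilon$$

in each of the cases $k=1$, $1<k<m$ and $k=m$. Thus $x^*$ solves (1). Since $x_1^*=0$, we have $\rho=\varepsilon(2n-\frac12)<4/\Gamma$, and the assertion follows. □

Taking one seller per product, we see that the least constant $C_n$ for which $\|x^\varepsilon-x^*\|_1\le C_n\rho$ holds in all the markets of part (i) with $n\ge2$ firms satisfies

$$2^{n-2}<C_n\le2^{n+2}.$$

The market in (ii) has one very small slope. The next example shows that exponential growth occurs without small slopes as well.

**Example 2.** Take $n=2r$ linearly ordered products with one seller each and zero costs, where $r\ge7$. For $j=1,\dots,r$, write $\bar j=n+1-j$, and set

$$b_j=1,\quad b_{\bar j}=2,\quad x_j^*=1,\quad x_{\bar j}^*=2 .$$

Let $X\subset R^n_+$ be given by the disjoint caps $x_j+x_{\bar j}\le3$. Choose the intercepts so that $G(x^*)=-3e$. Then $x^*$ is the solution of (1).

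Let $\theta=1+1/(4+2\varepsilon)$. By continuity, there is $\varepsilon\in(0,\frac12)$ with $\varepsilon(\theta^r-1)=1$. Set $S_j=\varepsilon(\theta^j-1)$ and $z_j=S_j-S_{j-1}\in[0,1]$, and consider the point with $x_j=1+z_j$ and $x_{\bar j}=2-z_j$. The components $j$ and $\bar j$ of $G(x)+\varepsilon x$ are

$$-3+S_j+z_j+\varepsilon(1+z_j)\quad\text{and}\quad-3+2(S_{j-1}-z_j)+\varepsilon(2-z_j).$$

They are equal, since $(4+2\varepsilon)z_j=S_{j-1}+\varepsilon$, and the first is nonpositive. Hence $x=x^\varepsilon$. As $S_r=1$ and $\theta>6/5$, we obtain

$$\|x^\varepsilon-x^*\|_1=2,\quad\text{although}\quad\varepsilon<\big((6/5)^{n/2}-1\big)^{-1}.$$
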